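# Persistent Contrastive Divergence with Data Restarts: An Exact Convergence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based models are often trained with a buffer of Markov chains that persists while the energy changes. Existing guarantees need the chains to mix faster than the energy moves. Domingo-Enrich et al. (2021) proposed updating both on the same time scale and occasionally restarting chains at data points, and left the convergence of this scheme open. We resolve the question for kernel energies and for two-layer networks, of finite or infinite width, trained by reweighting their neurons. With features bounded by one and an infinite buffer, training recovers every well-specified target under every regular sampler *if and only if the restart probability is at least the learning rate*. The mixing time plays no role in this threshold. We also give a finite-buffer algorithm with an agnostic $n^{-1/2}$ guarantee, in which slow mixing increases the number of Markov transitions but not the number of samples.

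## 1 Introduction

The likelihood gradient of an energy-based model contains an expectation under the model, which is usually estimated with Markov chains. Contrastive divergence (CD) starts these chains at the data before every update [1]. Persistent contrastive divergence (PCD) keeps them between updates [2, 3]. Many implementations lie in between: they maintain a buffer and occasionally reset its chains, either to noise [4] or to data [5, 6].

However, the available theory relies on **separated time scales**. Analyses of CD take enough transitions per update to overcome the sampler's relaxation time [7, 8]. Analyses of PCD slow the energy down until the chains can track it [3, 9, 10]. For multimodal models, either requirement can be exponentially costly. Domingo-Enrich et al. [5] observed that wide networks train best when neurons and chains move at similar speeds. They also showed that data restarts connect maximum likelihood with score matching. As they point out, their duality theorem gives only a necessary condition for convergence.

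This paper determines when restarted training converges. The answer depends on two numbers, the learning rate $\beta$ and the restart probability $\rho$. If $\rho<\beta$, training can cycle forever on a single spin. If $\rho\ge\beta$, it converges from every initial buffer, however slow the sampler is. The proof never compares the buffer with the sampler's equilibrium through a mixing estimate. It shows that restarts remove relative entropy at least as quickly as learning can create it.

**Table 1: Comparison with prior work on contrastive training.**

| Work | Chains | Energies | Requirement | Conclusion |
|---|---|---|---|---|
| [7, 8] | Not persistent | Finite-dimensional, linear | Chain length above a threshold set by a spectral gap | Consistency and rates |
| [3, 9] | Persistent | Finite-dimensional | Ergodicity bounds, small steps | Convergence |
| [10] | Persistent, noisy updates | Finite-dimensional | Dissipativity, fast chains | Uniform-in-time error bounds |
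| [5] | Persistent, data restarts | Infinite-width networks | — | Duality and experiments |
| **This work** | **Persistent, data restarts** | **Kernels, reweighted infinite-width networks** | $\rho\ge\beta$ | **Global convergence, exact threshold** |

Table 1 compares these settings, and Appx. A covers further related work. Our contributions are as follows.

- We construct periodic orbits for every $\rho<\beta$. Their amplitude need not vanish with the learning rate (Sec. 3.1).
- We prove last-iterate convergence for every $\rho\ge\beta$, with dimension-free bounds on the total error. We also show that changing the positive phase removes the threshold for positive samplers (Sec. 3.2).
- We give a finite-buffer algorithm whose conditional law follows the population recursion exactly, and prove an oracle inequality for it (Sec. 4).

## 2 Problem Formulation

Let $(\mathcal X,\nu)$ be a standard Borel probability space. A bounded measurable function $f$, which we call an energy, defines the law $\pi_f\propto e^f\nu$. The data law $\pi$ satisfies $\mathrm{KL}(\pi\|\nu)<\infty$. For a signed measure $s$, write $\langle f,s\rangle=\int f\,ds$ and $\|s\|_1=|s|(\mathcal X)$. With $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$, we use the standard inequalities
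$$\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q),\qquad H^2(p,q)\le\mathrm{KL}(p\|q),\qquad\|p-q\|_1\le2H(p,q).$$

**Model classes & updates.** An update receives a signed measure $s$, which represents negative samples minus positive samples. For a comparator energy $g$ in the class, $\Phi_t$ measures the distance from the current parameter to that of $g$.

- *Kernel energies.* Let $\varphi$ map $\mathcal X$ into the unit ball of a separable Hilbert space, and let $f_\theta(x)=\langle\theta,\varphi(x)\rangle$. Then
$$\theta_{t+1}=\theta_t-\beta\int\varphi\,ds,\qquad\Phi_t=\tfrac12\|\theta_t-\theta_g\|^2.$$
- *Network energies.* Let $\sigma_\omega:\mathcal X\to[-1,1]$, $\omega\in\Omega$, be a measurable family of neurons, with output signs included in $\omega$. For $B\ge1$ and a probability measure $\gamma$ on $\Omega$, let $f_\gamma=B\int\sigma_\omega\,\gamma(d\omega)$. Then
$$\gamma_{t+1}(d\omega)\propto e^{-(\beta/B)\langle\sigma_\omega,s\rangle}\gamma_t(d\omega),\qquad\Phi_t=B^2\,\mathrm{KL}(\gamma_g\|\gamma_t).$$

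The second rule is the reweighting step of [5], without the transport of neuron positions.

**Samplers.** The sampler $P_t$ in round $t$ is any Markov kernel that leaves $\pi_{f_t}$ invariant. Some conclusions use one of two further properties.

A sampler is *positive* if it is reversible and positive semidefinite on $L^2(\pi_{f_t})$. Examples are random-scan Gibbs, lazy Metropolis–Hastings, and the Langevin diffusion run for a fixed time.

An instance is *regular* if all of the following hold:

- $\mathcal X$ is compact metric, and $\varphi$ is continuous or the neurons are equicontinuous.
- $P_t=P_{f_t}$ for a family $(P_f)_{f\in C(\mathcal X)}$ in which $\pi_f$ is the only invariant law of $P_f$.
- The map $f\mapsto\pi P_f$ is continuous from the uniform norm to the weak topology.

Neither property bounds the mixing time.

**Training loop.** Fix $\rho\in(0,1]$ and put $\eta=1-\rho$. Each round restarts every chain at the data with probability $\rho$, makes one transition, and updates the energy. For an infinite buffer with law $p_t$, this reads
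$$r_t=\eta p_t+\rho\pi,\qquad p_{t+1}=r_tP_t,\tag{1}$$
$$f_{t+1}=\text{update of }f_t\text{ with }s=p_{t+1}-\pi.\tag{2}$$
The initial buffer is any $p_0$ with $\mathrm{KL}(p_0\|\nu)<\infty$. An instance is *well specified* if $\pi=\pi_g$ for some $g$ with $\Phi_0<\infty$.

**Measuring error.** Training learns nothing from a sampler that never moves. A guarantee that covers slow samplers must therefore measure error through the sampler.

**Definition 2.1 (Drift loss).** Let $m=\lfloor1/\rho\rfloor$. For a positive sampler $P$ of $\pi_f$, put $v=\sqrt{d\pi/d\pi_f}$ and
$$\mathcal L(f,P)=\langle v,(I-P^m)v\rangle_{L^2(\pi_f)},\qquad\mathcal L_t=\mathcal L(f_t,P_t).$$

**Objective.** We ask for which $(\beta,\rho)$ the loop (1)–(2) recovers $\pi$ from every initial state (Sec. 3). We then ask how many samples a finite buffer needs when the model may be misspecified (Sec. 4).

## 3 Long-Term Behavior of Buffer–Energy Dynamics

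We first record what the drift loss controls. We then treat the regimes $\rho<\beta$ and $\rho\ge\beta$ in turn.

**Proposition 3.1 (Properties of the drift loss).** Let $P$ be a positive sampler of $\pi_f$.

1. **Stationarity.** $H^2(\pi P^m,\pi)\le2\mathcal L(f,P)$.
2. **Density estimation.** If $P$ has spectral gap at least $\lambda>0$, then $H^2(\pi_f,\pi)\le2(1+2\rho/\lambda)\,\mathcal L(f,P)$.
3. **Control by dissipation.** If $\mathrm{KL}(r\|\pi_f)<\infty$ and $D=\mathrm{KL}(r\|\pi_f)-\mathrm{KL}(rP\|\pi_f)$, then
$$\mathcal L(f,P)\le2D/\rho+2H^2(r,\pi),\qquad\|rP-r\|_1^2\le8D.$$

The proof is in Appx. B.1. A small loss always means that the data law is nearly unchanged by $\lfloor1/\rho\rfloor$ steps of the learned sampler. When $\rho\le\lambda$, it also means that the learned density is accurate.

### 3.1 Training with rare restarts

**Theorem 3.2 (Cycles below the threshold).** Let $\mathcal X=\{-1,1\}$, let $\pi=\nu$ be uniform, and consider energies $f(x)=\theta x$ in either model class. Suppose $\rho<\beta$.

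1. With the Metropolis sampler, (1)–(2) has an orbit $\theta_t=(-1)^ta$ with $a>0$, and the correct fixed point is linearly unstable. Such an orbit also exists when the sampler is made aperiodic by a small holding probability.
2. Apply the Metropolis sampler every $M$th round and the identity otherwise. For the kernel update and all large $M$, there is an orbit $\theta_{kM}=(-1)^ka$ with $a>1-\rho/\beta$.
3. If $\rho<\beta/2$, there is a nonconstant periodic orbit that uses only positive samplers.

The proof is in Appx. B.2. Between transitions, the buffer keeps reporting an error that the energy has already corrected, and so the energy overshoots. By part 2, the resulting error can stay large as $\beta\to0$ with $\rho/\beta$ fixed.

### 3.2 Training with sufficient restarts

The convergence proof treats the two coordinates separately and then combines them. The first lemma contains everything we need about the energy.

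**Lemma 3.3 (Properties of the update).** Both update rules satisfy
$$\tfrac12\|f_t-g\|_\infty^2\le\Phi_t,\qquad\|f_{t+1}-f_t\|_\infty\le\beta\|s\|_1,\tag{3}$$
$$\beta\langle f_t-g,s\rangle\le\Phi_t-\Phi_{t+1}+\tfrac12\beta^2\|s\|_1^2.\tag{4}$$
For a fixed current parameter and a bounded random input $s$,
$$\|\mathbb Ef_{t+1}-f_t\|_\infty\le\beta\|\mathbb Es\|_1+\beta^2\,\mathbb E\|s\|_1^2.\tag{5}$$

The proof is in Appx. B.3. For the buffer, fix a comparator $g$ and write
$$w_t=f_t-g,\qquad\xi_t=p_t-\pi,\qquad\Delta_t=\|\xi_t\|_1,\qquad\varepsilon=\mathrm{KL}(\pi\|\pi_g),$$
$$K_t=\mathrm{KL}(p_t\|\pi_g),\qquad A_t=\mathrm{KL}(r_t\|\pi_g),\qquad D_t=\mathrm{KL}(r_t\|\pi_{f_t})-\mathrm{KL}(p_{t+1}\|\pi_{f_t}).$$

**Lemma 3.4 (Entropy balance).** Under (1), for any sequence of energies and samplers, these quantities are finite, $D_t\ge0$, and
$$K_{t+1}+D_t=A_t+\langle w_t,\xi_{t+1}-\eta\xi_t\rangle,\tag{6}$$
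$$A_t\le\eta K_t+\rho\varepsilon-\tfrac12\rho\eta\Delta_t^2.\tag{7}$$

The proof is in Appx. B.4. The inner product in (6) splits into three parts. One is $\rho$ times the regret term in (4), and one telescopes. The third is caused by the motion of the energy and is at most $\eta\beta\Delta_{t+1}^2$. When $\rho\ge\beta$, the entropy removed in (7) pays for all the quadratic terms.

**Theorem 3.5 (Convergence of the coupled dynamics).** Consider a well-specified instance with $\rho\ge\beta$. For every initial buffer and every sequence of samplers,
$$\sum_{t\ge0}\Big[D_t+(\rho-\beta)K_{t+1}+\frac\beta{36}\Delta_{t+1}^4\Big]\le2K_0+\frac{2\rho}\beta\Phi_0.\tag{8}$$
Consequently:

1. $\mathrm{KL}(p_t\|\pi)\to0$ and $\|\pi P_t-\pi\|_1\to0$.
2. If the instance is regular, then $\mathrm{KL}(\pi\|\pi_{f_t})\to0$.
3. If the samplers are positive and $\rho\ge2\beta$, then $\sum_{t\ge0}\mathcal L_t\le10K_0/\rho+8\Phi_0/\beta$.

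The proof is in Appx. B.5. The bound (8) allows samplers that are nonreversible, discontinuous in the energy, or chosen adversarially in each round. The instance in Thm. 3.2(1) is regular and well specified, so the two theorems give an exact characterization.

**Corollary 3.6 (Exact threshold).** Fix $\beta>0$, $\rho\in(0,1]$ and either update rule. Then $\mathrm{KL}(\pi\|\pi_{f_t})\to0$ on all regular, well-specified instances and from all initial buffers if and only if $\rho\ge\beta$.

The threshold arises because (2) compares the moved buffer with the data. One can instead compare it with the buffer just before the move. Real data then enters only through restarts, and any positive restart rate suffices.

**Proposition 3.7 (The buffer as positive phase).** Replace the input in (2) by $s=p_{t+1}-r_t$. For a well-specified instance with positive samplers, any $\beta\le1/8$ and any $\rho\in(0,1]$,
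$$\sum_{t\ge0}\mathcal L_t\le\frac4\rho\Big(K_0+\frac{\Phi_0}\beta\Big).$$

The proof is in Appx. B.6.

## 4 Learning from Finite Data via Retiring Chains

A finite buffer raises a new difficulty. A chain that contributes to the gradient influences its own future transition kernels, so its conditional law no longer follows (1). We remove this dependence by using a chain as a negative sample only when it leaves the buffer.

> **Algorithm 1: PCD with retiring chains**
>
> **Input:** restart probability $\rho$, mean buffer size $N$, learning rate $\beta$, horizon $T$.
>
> Fill the buffer with $\mathrm{Poisson}(\eta N)$ data points. For $t=0,\dots,T-1$:
> 1. Add $\mathrm{Poisson}(\rho N)$ fresh data points.
> 2. Move every point independently by one step of $P_t$.
> 3. Remove every point independently with probability $\rho$.
> 4. If no point was removed, set $s_{t+1}=0$. Otherwise pick a removed point $X$ uniformly, draw a fresh data point $Y$, and set $s_{t+1}=\delta_X-\delta_Y$.
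> 5. Update the energy with $s_{t+1}$.
>
> **Return** $f_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

Let $\mathcal F_t=\sigma(s_1,\dots,s_t)$. The sampler $P_t$ may be any $\mathcal F_t$-measurable choice. Define the random laws $p_t,r_t$ by (1), with $p_0=\pi$.

**Lemma 4.1 (Exact conditional law).** Given $\mathcal F_t$, the buffer at the start of round $t$ is a Poisson process of intensity $\eta Np_t$. With $c=1-e^{-\rho N}$,
$$\mathbb E[s_{t+1}\mid\mathcal F_t]=c\,(p_{t+1}-\pi),\qquad\mathbb E[\|s_{t+1}\|_1^2\mid\mathcal F_t]\le4c.$$

The proof is in Appx. B.7. The mean learning rate per round is thus $c\beta$, and the next theorem keeps it below $\rho/8$.

**Theorem 4.2 (Oracle inequality).** Let the samplers be positive, and let $1\le N\le1/\rho$, $\beta\le1/(8N)$ and $T\ge1/\rho$. Put $n=\rho NT$. In expectation, Algorithm 1 uses at most $3n$ data points and $n/\rho$ transitions. For every comparator $g$,
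$$\mathbb E\,\mathcal L_\tau\le36\,\mathrm{KL}(\pi\|\pi_g)+\frac{16\,\Phi_0}{\beta n}+24\beta.$$

The proof is in Appx. B.8. For a finite set of neurons and uniform $\gamma_0$, we have $\Phi_0\le B^2\log|\Omega|$, so the width enters only logarithmically. At infinite width, the result covers the whole class, including teachers with finitely many neurons.

**Corollary 4.3 (Two-layer networks).** Let the neurons be $\pm\sigma_u$, with $u$ in the unit ball of $\mathbb R^k$, and suppose $\|\sigma_u-\sigma_{u'}\|_\infty\le L\|u-u'\|$ with $L\ge1$. Let $\gamma_0$ be uniform. In the setting of Thm. 4.2, put
$$\bar\Phi=B^2\big(1+k\log(Ln)\big),\qquad\beta=\min\Big\{\frac1{8N},\sqrt{\bar\Phi/n}\Big\}.$$
Then
$$\mathbb E\,\mathcal L_\tau\le36\inf_\gamma\mathrm{KL}(\pi\|\pi_{f_\gamma})+40\sqrt{\frac{\bar\Phi}n}+272\,\frac{N\bar\Phi}n.$$
If all samplers have spectral gap at least $\lambda$ and $\rho\le\lambda$, then $\mathbb E\,H^2(\pi_{f_\tau},\pi)$ is at most six times this bound.

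The proof is in Appx. B.9. The bound contains neither $\rho$ nor $\lambda$. Up to a logarithm, its dependence on $n$ matches the KL bound known for exact maximum likelihood over such networks [11]. By contrast, the statistical efficiency of score matching can deteriorate with the isoperimetric constants of the model [12].

## 5 Discussion

The threshold in Cor. 3.6 is a worst case over samplers, for an infinite buffer. A particular sampler may tolerate fewer restarts. For sequences of positive samplers, our results place the critical rate for convergence of the buffer between $\beta/2$ and $\beta$.

The analysis requires exactly invariant kernels, which excludes unadjusted Langevin steps. It does not cover the transport of neuron positions in [5], restarts from noise, or finite buffers in which every chain enters every gradient. Cor. 4.3 counts samples and transitions, and makes no claim about the cost of evaluating an infinitely wide network.

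## 6 Conclusion

Data restarts can take the place of fast mixing in persistent training. For kernel energies and reweighted two-layer networks, the restart probability needed to guarantee convergence equals the learning rate. The same entropy balance gives a finite-sample oracle inequality whose sample cost is independent of the sampler. Extending the threshold to moving neurons and to restarts from noise remains open.

## Appendix A. Related Work

**Contrastive divergence.** The CD update need not be a gradient [13]. Jiang et al. [7] prove consistency in exponential families, and Glaser et al. [8] obtain parametric rates. Both make the chains long enough for the strong convexity of the negative log-likelihood to absorb the sampling bias. They allow unbounded features, which we do not.

**Persistent chains.** Stochastic approximation [3, 9] and averaging [10] control the distance between the buffer and the current model. These analyses target the maximum likelihood solution and need no data restarts, but they require quantitative ergodicity. Carbone et al. [14] correct the lag of the buffer with importance weights. The closest work is [5], which introduces the restarted dynamics and identifies its score-matching limit.

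**Techniques.** Identity (6) is the entropy balance of a driven Markov chain, familiar from stochastic thermodynamics [15]. The term $D_t$ is Hinton's contrastive divergence [1] evaluated at the buffer, and (4) is the usual one-step regret bound [16]. Wei et al. [17] weight a distribution term against a parameter term, so that mixing with reference data absorbs the feedback between them, and obtain a contraction for curated retraining. Our potential uses such a weighting together with a cross term, as in hypocoercivity [18], and needs no Lipschitz bound on the sampler. Inequality (10) below is due to Miclo [19].

## Appendix B. Proofs

### B.1 Proof of Proposition 3.1

Write $\mathcal E_j(h)=\langle h,(I-P^j)h\rangle$, with inner products and norms in $L^2(\pi_f)$. The spectrum of $P$ lies in $[0,1]$. Hence each $\mathcal E_j$ is a nonnegative quadratic form, and
$$\mathcal E_1\le\mathcal E_2,\qquad\mathcal E_m\le m\,\mathcal E_1,\qquad\mathcal E_m(h)\le\|h\|^2.$$

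**Part 1: stationarity.** Let $q=h^2\pi_f$ be a probability measure with $h\ge0$. The measure $q(dx)P^j(x,dy)$ and its image under $(x,y)\mapsto(y,x)$ have densities $h(x)^2$ and $h(y)^2$ with respect to the symmetric measure $\pi_f(dx)P^j(x,dy)$. Their squared Hellinger distance is therefore $2\mathcal E_j(h)$. Their second marginals are $qP^j$ and $q$, so data processing gives
$$H^2(qP^j,q)\le2\mathcal E_j(h).\tag{9}$$
Take $q=\pi$ and $j=m$.

**Part 2: density estimation.** Let $b=\int v\,d\pi_f\in[0,1]$. Then $\mathrm{Var}_{\pi_f}(v)=1-b^2\ge1-b=\frac12H^2(\pi_f,\pi)$. The spectral gap gives
$$\mathcal E_m(v)\ge(1-e^{-\lambda m})\mathrm{Var}_{\pi_f}(v)\ge\frac{\lambda m}{1+\lambda m}\mathrm{Var}_{\pi_f}(v).$$
The claim follows from $m\ge1/(2\rho)$.

**Part 3: control by dissipation.** Let $u=dr/d\pi_f$ and $h=\sqrt u$. By reversibility, $rP$ has density $Pu$. The inequality $a\log(a/b)\ge2(a-\sqrt{ab})$ yields
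$$D=\iint u(x)\log\frac{u(x)}{Pu(y)}\,\pi_f(dy)P(y,dx)\ge2-2\int\sqrt{Pu}\;Ph\,d\pi_f.$$
Since $2\sqrt{Pu}\,Ph\le Pu+(Ph)^2$ and $\int Pu\,d\pi_f=1$,
$$D\ge1-\|Ph\|^2=\mathcal E_2(h)\ge\mathcal E_1(h).\tag{10}$$
Therefore
$$\mathcal E_m(v)\le2\mathcal E_m(h)+2\mathcal E_m(v-h)\le2mD+2H^2(r,\pi),$$
and $m\le1/\rho$. Finally, (9) and (10) give $\|rP-r\|_1^2\le4H^2(rP,r)\le8D$. ∎

### B.2 Proof of Theorem 3.2

For the kernel class, take $\varphi(x)=x$ and put $\psi(\theta)=\theta$. For the network class, take $\Omega=\{-1,1\}$ and $\sigma_\omega(x)=\omega x$, and put $\psi(\theta)=B\operatorname{artanh}(\theta/B)$. If $\mu_t$ is the mean of $p_t$, both updates read
$$\psi(\theta_{t+1})=\psi(\theta_t)-\beta\mu_{t+1}.$$
A sampler with second eigenvalue $\zeta$ maps a mean $\mu$ to $\zeta\mu+(1-\zeta)\tanh\theta$. In all our examples, $\zeta$ is a continuous function of $|\theta|$.

**Reduction to a scalar equation.** Apply the sampler in rounds divisible by $M\ge1$, and the identity otherwise. Put $a_k=\theta_{kM}$ and $y_k=\mu_{kM+1}$. Then $\mu_{kM+j}=\eta^{j-1}y_k$ for $1\le j\le M$. With $\beta_M=\beta(1-\eta^M)/\rho$, this gives
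$$y_k=\zeta(|a_k|)\eta^My_{k-1}+(1-\zeta(|a_k|))\tanh a_k,\qquad\psi(a_{k+1})=\psi(a_k)-\beta_My_k.$$
The sequence $(a_k,y_k)=(-1)^k(a,y(a))$ solves these equations whenever
$$y(a)=\frac{(1-\zeta(a))\tanh a}{1+\zeta(a)\eta^M},\qquad G(a):=\frac{\beta_M\,y(a)}{2\psi(a)}=1.$$
If $y(a)\in(0,1)$, it is realized from the valid initial state $\theta_0=a$, $\mu_0=-\eta^{M-1}y(a)$. As $a$ tends to the upper end of its range, $\psi(a)\to\infty$ and $G(a)\to0$. So any $a_*>0$ with $G(a_*)>1$ yields an orbit with $a>a_*$.

**Part 1.** The Metropolis sampler flips $x$ with probability $\min\{1,e^{-2\theta x}\}$, so $\zeta(a)=-e^{-2a}$. Hence
$$y(a)=\frac{1-e^{-2a}}{1-\eta^Me^{-2a}}\in(0,1),\qquad\lim_{a\downarrow0}G(a)=\frac\beta\rho>1.$$
Taking $M=1$ gives the orbit. With holding probability $h<1$, we have $\zeta(a)=h-(1-h)e^{-2a}$. Again $y(a)\in(0,1)$, and $G(0+)$ is continuous in $h$. So an orbit exists for small $h$.

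For $h=0$, the Jacobian of $(\mu_t,\theta_t)\mapsto(\mu_{t+1},\theta_{t+1})$ at the origin is
$$\begin{pmatrix}-\eta&2\\\beta\eta&1-2\beta\end{pmatrix}.$$
Its characteristic polynomial $z^2-(\rho-2\beta)z-\eta$ equals $2(\rho-\beta)<0$ at $z=-1$. It therefore has a root below $-1$.

**Part 2.** Put $a_*=1-\rho/\beta$. As $M\to\infty$,
$$G(a_*)\to\frac\beta\rho\cdot\frac{1-e^{-2a_*}}{2a_*}>\frac\beta\rho(1-a_*)=1.$$

**Part 3.** Use exact resampling from $\pi_f$, for which $\zeta=0$ and $y(a)=\tanh a$. This kernel and the identity are both positive. If $\beta>2\rho$, then $G(0+)=\beta_M/2>1$ for large $M$. ∎

### B.3 Proof of Lemma 3.3

**Kernel energies.** We have $\|f_\theta\|_\infty\le\|\theta\|$ and $\|\int\varphi\,ds\|\le\|s\|_1$, which gives (3). Expanding $\|\theta_{t+1}-\theta_g\|^2$ gives (4). The increment is linear in $s$, which gives (5).

**Network energies.** The first part of (3) follows from Pinsker's inequality. Put $\ell(\omega)=\langle\sigma_\omega,s\rangle$ and $a=\beta/B$, so that $|\ell|\le\|s\|_1$. Hoeffding's lemma gives
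$$\mathrm{KL}(\gamma_g\|\gamma_{t+1})-\mathrm{KL}(\gamma_g\|\gamma_t)=a\!\int\!\ell\,d\gamma_g+\log\!\int\! e^{-a\ell}d\gamma_t\le a\!\int\!\ell\,d(\gamma_g-\gamma_t)+\tfrac12a^2\|s\|_1^2.$$
Multiplying by $B^2$ proves (4).

Now fix $x$, let $\gamma^b\propto e^{-b\ell}\gamma_t$, and put $F(b)=\int\sigma_\omega(x)\,\gamma^b(d\omega)$. Then
$$F'(b)=-\mathrm{Cov}_{\gamma^b}(\sigma_\omega(x),\ell),\qquad F''(b)=\mathbb E_{\gamma^b}\big[(\sigma_\omega(x)-F(b))(\ell-\mathbb E_{\gamma^b}\ell)^2\big].$$
Thus $|F'|\le\|s\|_1$ and $|F''|\le2\|s\|_1^2$. Since $f_{t+1}(x)-f_t(x)=B(F(a)-F(0))$, the first bound completes (3). By the second bound and $B\ge1$, this increment differs from $\beta F'(0)$ by at most $\beta^2\|s\|_1^2$. Finally, $F'(0)$ is linear in $s$, so $|\mathbb EF'(0)|\le\|\mathbb Es\|_1$. This proves (5). ∎

### B.4 Proof of Lemma 3.4

For every probability measure $q$,
$$\mathrm{KL}(q\|\pi_{f_t})=\mathrm{KL}(q\|\pi_g)-\langle w_t,q\rangle+\log\int e^{w_t}d\pi_g.$$
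Since $w_t$ is bounded, finiteness follows by induction from convexity and data processing. Data processing and invariance also give $D_t\ge0$. Subtract the identity at $q=p_{t+1}$ from the identity at $q=r_t$. Since $p_{t+1}-r_t=\xi_{t+1}-\eta\xi_t$, this proves (6).

Next, $r_t=\eta p_t+\rho\pi$ implies
$$\eta K_t+\rho\varepsilon=A_t+\eta\,\mathrm{KL}(p_t\|r_t)+\rho\,\mathrm{KL}(\pi\|r_t),$$
where terms with coefficient zero are omitted. We have $\|p_t-r_t\|_1=\rho\Delta_t$ and $\|\pi-r_t\|_1=\eta\Delta_t$. By Pinsker's inequality, the last two terms sum to at least $\frac12(\eta\rho^2+\rho\eta^2)\Delta_t^2=\frac12\rho\eta\Delta_t^2$. This proves (7). ∎

### B.5 Proof of Theorem 3.5

**Step 1: a potential.** For $\kappa>0$, define
$$V_t=A_t-\eta\langle w_t,\xi_t\rangle+\frac\rho\kappa\Phi_t.$$
Substituting (6) and using $1=\eta+\rho$ gives the identity
$$V_{t+1}-V_t=(A_{t+1}-K_{t+1})-D_t+\eta\langle f_t-f_{t+1},\xi_{t+1}\rangle+\rho\Big[\langle w_t,\xi_{t+1}\rangle+\frac{\Phi_{t+1}-\Phi_t}\kappa\Big].\tag{11}$$
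It holds for any comparator and any inputs to the update. In the rest of this proof, $\kappa=\beta$, $\varepsilon=0$, and the input is $\xi_{t+1}$.

**Step 2: the potential decreases.** By (7), the first term of (11) is at most $-\rho K_{t+1}-\frac12\rho\eta\Delta_{t+1}^2$. By (3), the third is at most $\eta\beta\Delta_{t+1}^2$. By (4), the fourth is at most $\frac12\rho\beta\Delta_{t+1}^2$. The coefficients of $\Delta_{t+1}^2$ sum to
$$\eta\beta+\tfrac12\rho\beta-\tfrac12\rho\eta=\tfrac12\beta-\tfrac12\eta(\rho-\beta)\le\tfrac12\beta.$$
Hence
$$V_{t+1}\le V_t-D_t-(\rho-\beta)K_{t+1}-\beta\big(K_{t+1}-\tfrac12\Delta_{t+1}^2\big).\tag{12}$$

**Step 3: the potential is nonnegative.** Since $r_t-\pi=\eta\xi_t$, Pinsker's inequality and (3) give
$$\eta|\langle w_t,\xi_t\rangle|\le\tfrac12\|w_t\|_\infty^2+\tfrac12\eta^2\Delta_t^2\le\Phi_t+A_t.$$
Using $\rho\ge\beta$ and $A_0\le K_0$, we obtain $V_t\ge0$ and $V_0\le2K_0+2\rho\Phi_0/\beta$.

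Kullback's refinement of Pinsker's inequality (see [20]) states that
$$\mathrm{KL}(p\|q)\ge\tfrac12\|p-q\|_1^2+\tfrac1{36}\|p-q\|_1^4.$$
Summing (12) now proves (8).

**Step 4: convergence of the buffer.** By (8), $\Delta_t\to0$. By (12), the nonnegative terms $K_t-\frac12\Delta_t^2$ are summable. Thus $K_t\to0$. Markov kernels do not increase $\|\cdot\|_1$, so
$$\|\pi P_t-\pi\|_1\le\|(\pi-r_t)P_t\|_1+\|p_{t+1}-\pi\|_1\le\Delta_t+\Delta_{t+1}\to0.$$

**Step 5: convergence of the model.** Since $\Delta_t\le2$, we have $V_0\ge V_t\ge\Phi_t-2\sqrt{2\Phi_t}$, so $\Phi_t$ is bounded. In a regular instance, the energies $f_t$ are therefore bounded and equicontinuous. By Arzelà–Ascoli, every subsequence has a further subsequence converging uniformly to some $f\in C(\mathcal X)$.

Step 4 and continuity give $\pi P_f=\pi$. Uniqueness of the invariant law gives $\pi=\pi_f$. Along this subsequence, $\mathrm{KL}(\pi\|\pi_{f_t})\le2\|f_t-f\|_\infty\to0$. Hence the whole sequence of divergences tends to zero.

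**Step 6: total loss.** Prop. 3.1(3) and $H^2(r_t,\pi)\le A_t\le K_t$ give
$$\mathcal L_t\le2D_t/\rho+2K_t.\tag{13}$$
If $\rho\ge2\beta$, then (8) yields
$$\sum_t\mathcal L_t\le2K_0+\frac4\rho\sum_t\Big(D_t+\frac\rho2K_{t+1}\Big)\le\frac{10K_0}\rho+\frac{8\Phi_0}\beta.\qquad∎$$

### B.6 Proof of Proposition 3.7

The input is now $s=\xi_{t+1}-\eta\xi_t$, and Prop. 3.1(3) gives $\|s\|_1^2\le8D_t$. Combining (4), (6) and (7),
$$K_{t+1}+D_t\le\eta K_t+\frac{\Phi_t-\Phi_{t+1}}\beta+4\beta D_t.$$
For $\beta\le1/8$, summation gives $\sum_t(\rho K_t+D_t/2)\le K_0+\Phi_0/\beta$. Inequality (13) does not depend on the update rule, and it completes the proof. ∎

### B.7 Proof of Lemma 4.1

The claim about the buffer holds at $t=0$. Assume it at time $t$ and condition on $\mathcal F_t$, which fixes $P_t$ and $p_{t+1}$. We use the superposition, displacement and colouring theorems for Poisson processes [21].

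After step 1, the buffer is Poisson with intensity $Nr_t$. After step 2, it is Poisson with intensity $Np_{t+1}$. Step 3 splits it into two *independent* Poisson processes: removed points with intensity $\rho Np_{t+1}$, and survivors with intensity $\eta Np_{t+1}$. The input $s_{t+1}$ depends only on the removed points and on fresh randomness. Conditioning on it therefore leaves the law of the survivors unchanged, which completes the induction.

Some point is removed with probability $c$. On this event, $X\sim p_{t+1}$, $Y\sim\pi$ and $\|s_{t+1}\|_1\le2$. Otherwise $s_{t+1}=0$. Both moment statements follow. ∎

### B.8 Proof of Theorem 4.2

Since $\rho N\le1$, we have $\rho N/2\le c\le\rho N$, and so $c\beta\le\rho/8$. The expected number of data points is $\eta N+\rho NT+cT\le3n$. The expected number of transitions is $NT=n/\rho$.

Assume $\Phi_0<\infty$, and use $V_t$ from Appx. B.5 with $\kappa=c\beta$. Lemma 3.4 and (11) hold along every sample path. Because $\|s_t\|_1\le2$, all terms are bounded over a finite horizon. Let $\mathbb E_t$ denote expectation given $\mathcal F_t$. The quantities $\xi_{t+1}$, $A_{t+1}$, $K_{t+1}$ and $D_t$ are $\mathcal F_t$-measurable.

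**Step 1: expected decrease.** Inequality (7) gives $A_{t+1}-K_{t+1}\le-\rho K_{t+1}+\rho\varepsilon$. Inequality (4) and Lemma 4.1 give
$$\langle w_t,\xi_{t+1}\rangle+\frac{\mathbb E_t\Phi_{t+1}-\Phi_t}{c\beta}\le2\beta.$$
The triangle inequality through $\pi_g$ and Pinsker's inequality give $\Delta_{t+1}^2\le4K_{t+1}+4\varepsilon$. Together with (5) and $\Delta_{t+1}\le2$, this yields
$$\eta\langle f_t-\mathbb E_tf_{t+1},\xi_{t+1}\rangle\le c\beta\Delta_{t+1}^2+8c\beta^2\le\frac\rho2(K_{t+1}+\varepsilon)+\rho\beta.$$
Substituting these three bounds into (11),
$$\mathbb E_tV_{t+1}\le V_t-D_t-\frac\rho2K_{t+1}+\rho\Big(\frac32\varepsilon+3\beta\Big).$$

**Step 2: boundary terms.** Since $p_0=\pi$, we have $K_0=\varepsilon$ and $V_0=\varepsilon+\rho\Phi_0/(c\beta)$. Also,
$$\eta|\langle w_T,\xi_T\rangle|\le\|w_T\|_\infty^2+\tfrac14\|r_T-\pi\|_1^2\le2\Phi_T+A_T+\varepsilon.$$
As $\rho/(c\beta)\ge8$, it follows that $V_T\ge-\varepsilon$. Therefore
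$$S:=\sum_{t<T}\mathbb E\Big[D_t+\frac\rho2K_{t+1}\Big]\le2\varepsilon+\frac{\rho\Phi_0}{c\beta}+\rho T\Big(\frac32\varepsilon+3\beta\Big).$$

**Step 3: the loss.** Convexity and the triangle inequality give $H^2(r_t,\pi)\le H^2(p_t,\pi)\le2K_t+2\varepsilon$. By Prop. 3.1(3), $\mathcal L_t\le2D_t/\rho+4K_t+4\varepsilon$. Hence
$$\mathbb E\,\mathcal L_\tau\le\frac{8S}{\rho T}+\frac{4\varepsilon}T+4\varepsilon\le36\varepsilon+\frac{8\Phi_0}{c\beta T}+24\beta,$$
where we used $T\ge\rho T\ge1$. Finally, $cT\ge n/2$. ∎

### B.9 Proof of Corollary 4.3

Fix any $\gamma$ and let $h=1/(Ln)\le1$. Draw a signed neuron from $\gamma$ and replace its parameter $u$ by $(1-h)u+hU$, with $U$ independent and uniform on the unit ball. Call the resulting law $\gamma'$.

Its density with respect to $\gamma_0$ is at most $2h^{-k}$, so the comparator $g=f_{\gamma'}$ has $\Phi_0\le\bar\Phi$. Each parameter moves by at most $2h$, so $\|g-f_\gamma\|_\infty\le2B/n$ and
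$$\mathrm{KL}(\pi\|\pi_g)\le\mathrm{KL}(\pi\|\pi_{f_\gamma})+4B/n.$$
Thm. 4.2 with the stated $\beta$ gives
$$\mathbb E\,\mathcal L_\tau\le36\,\mathrm{KL}(\pi\|\pi_{f_\gamma})+\frac{144B}n+\frac{128N\bar\Phi}n+40\sqrt{\frac{\bar\Phi}n}.$$
Use $B\le N\bar\Phi$ and take the infimum over $\gamma$. The Hellinger bound follows from Prop. 3.1(2), since $2(1+2\rho/\lambda)\le6$. ∎
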